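# The Limits of Free Gaps and Randomness Alignment for Algorithms Built from Noisy Max

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding et al. used randomness alignment to show that Noisy Max can publish the gap between its two largest noisy answers at no extra privacy cost. We study how far this result and its proof technique extend. Suppose that $\epsilon$-differentially private Laplace Noisy Max is run independently $m$ times on arbitrary sensitivity-1 queries, and only a function $f$ of the winners is published. We prove that the best bound obtainable from volume-preserving alignments is exactly $s\epsilon$, where $s$ is the sensitivity of $f$ in the sense of query complexity. This can be $m$ times the true privacy cost. Gaps computed from the internal noisy answers are in general not free. Some gap can always be published at cost $s^6\epsilon$, but for some $f$ every gap costs at least $s^{3-o(1)}\epsilon$. We also determine the cost of the largest possible gap within a factor of 3. Finally, if any function of the noisy ranking has volume-preserving alignments of cost $c\epsilon$, then on each run its value is determined by comparing at most $c^6$ queries with the rest.

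**Keywords:** Differential Privacy · Noisy Max · Randomness Alignment · Sensitivity Theorem

## 1 Introduction

Organizations that publish statistics under differential privacy [7] work with a fixed privacy loss budget. Slack in a privacy analysis turns into unnecessary noise, so it matters how tight our proof techniques can be.

Private algorithms are usually assembled from a few basic mechanisms. One of them is Noisy Max [8], which perturbs a list of query answers and names the largest. Ding et al. [6] showed that it can also publish the winner's noisy lead over the runner-up without using more budget. They proved similar results for Noisy Top-K, Sparse Vector and the Exponential Mechanism. Most of their proofs follow a template for *randomness alignment*: one shifts the noise so that an adjacent database produces the same output, and pays for the total size of the shift. They left the use of gaps in larger algorithms as future work.

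Two questions arise for larger algorithms. What is the best bound that an alignment can give? And when there is a cheap alignment, is there also a free gap?

We study both questions for algorithms that run Noisy Max several times, each with budget $\epsilon$, and publish an arbitrary function $f$ of the winners. Votes, logical combinations of noisy tests, and a selection followed by a test all have this form. The answers are measures from query complexity. The main one is the *sensitivity* $s(f)$, the largest number of runs that can each, on their own, change the output. Our contributions, all for Laplace noise and pure differential privacy, are the following.

- **The exact cost of alignment.** The best bound from volume-preserving alignments, a class that includes the template of [6], is $s(f)\epsilon$ (Theorem 1). This can be nearly the cube root of the bound from adaptive composition, in units of $\epsilon$.
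- **Incompleteness.** The parity of $m$ noisy comparisons is $\epsilon$-differentially private. Yet these alignments cannot prove less than $m\epsilon$, the cost of publishing every noisy answer (Theorem 2).
- **The price of a gap.** The cheapest gap costs between $C(f)\epsilon$ and $s(f)^6\epsilon$, where $C(f)$ is the certificate complexity (Theorem 3). The largest gap, which measures the distance to a different output, has a cost that we determine within a factor of 3. That cost is unbounded even when $s(f)=2$ (Theorem 4).
- **General comparison algorithms.** If an arbitrary function of the noisy ranking has a cheap alignment, then on each run a few pivot queries determine its value (Theorem 5).

As in [6], gaps are computed from the noisy answers that produced the output. Our lower bounds do not prevent buying a separate estimate with fresh noise and more budget.

Section 2 covers related work and Section 3 gives background. Section 4 states a lower bound for alignments, and Section 5 matches it. Section 6 treats gaps and Section 7 treats general comparison algorithms. The lower bound is proved in Section 8, and Section 9 concludes. The remaining proofs are in the Appendix.

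## 2 Related Works

Randomness alignment underlies several verification tools [19, 20, 21] and is closely related to coupling proofs [1, 3]. The first free gap result, for Sparse Vector, is due to Wang et al. [20]. The closest work to ours is [6], whose alignment for Noisy Max is a subroutine in Algorithm 1. Tong et al. [18] later gave an implementation of Noisy Max with gap that avoids floating-point side channels. These works construct proofs for particular programs. We know of no earlier characterization of the best possible alignment for a class like ours.

Jiang et al. [11] showed that a majority of identically distributed private bits can beat basic composition by about a factor of two. Theorem 1 recovers this factor for Noisy Max and covers every combining rule.

We use Huang's sensitivity theorem [10], other results from query complexity [2, 14, 15, 16, 17], and a piercing theorem of Kaiser [12]. Dafni et al. [5] proved a sensitivity theorem for permutations under arbitrary transpositions. Theorem 5 concerns adjacent transpositions and needs a different kind of certificate. Its grid step is related to Aaronson's lattice version of the sensitivity problem (see [9]). For Boolean functions, our measure $w(f)$ is the size of the largest prime implicant or implicate. That quantity and the multiplexer example also appear in query complexity with unknown input bits [4].

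## 3 Background and Notation

We identify a database with its vector $q\in\mathbb R^n$ of query answers. The noise $H=(\eta_1,\dots,\eta_n)$ has independent $\mathrm{Lap}(2/\epsilon)$ entries, and $z=q+H$ is the vector of noisy answers. Ties have probability zero and are ignored.

A *comparison algorithm* $M_h$ outputs $h(\pi)$, where $\pi$ is the ranking of the entries of $z$.

A *composite algorithm* $M_f$ is the following special case. The queries are divided into $m$ groups, and group $i$ has a set $X_i$ of at least two candidates. Its winner is $x_i=\arg\max_{a\in X_i}z_{i,a}$. The output is $f(x_1,\dots,x_m)$, for a nonconstant $f$ with any range. We say that candidate $a$ *trails by* $z_{i,x_i}-z_{i,a}$.

### 3.1 Formal Privacy

Vectors $q,q'$ are adjacent if $\|q-q'\|_\infty\le1$.

**Definition 1 (Privacy cost).** $\mathrm{priv}(M)$ is the least $c$ such that $P[M(q)\in E]\le e^cP[M(q')\in E]$ for all adjacent $q,q'$ and all output sets $E$.

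With our noise, Noisy Max has privacy cost at most $\epsilon$, even when its gap is published [6, Section 6]. Our privacy lower bounds use a standard group privacy argument.

**Lemma 1.** Let $r>0$. Suppose that for each positive integer $\theta$ there are $q,q'$ with $\|q-q'\|_\infty\le\theta$ and a set $E$ such that

1. $P[M(q)\in E]\ge2^{-n}$, and
2. $M(q',H)\in E$ only if $\|H\|_1\ge2\theta r$.

Then $\mathrm{priv}(M)\ge r\epsilon$.

*Proof.* The norm $\|H\|_1$ has a Gamma distribution with shape $n$ and rate $\epsilon/2$. Applying Definition 1 along $\theta$ steps gives
$$2^{-n}\le e^{\theta\,\mathrm{priv}(M)}\,e^{-\epsilon r\theta}\,O(\theta^{n-1}).$$
Let $\theta\to\infty$. ∎

### 3.2 Complexity Measures

Fix a vector $x$ of winners. A set $S$ of groups is a *sensitive block* at $x$ if changing $x$ only inside $S$ can change $f$. Group $i$ is *sensitive* if $\{i\}$ is a sensitive block. A set $S$ is a *certificate* at $x$ if $f(y)=f(x)$ for every $y$ that agrees with $x$ on $S$.

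A *box* is a product $\prod_iB_i$ of nonempty sets $B_i\subseteq X_i$. It *constrains* group $i$ if $B_i\ne X_i$. A *maximal box* is one that is maximal under inclusion among the boxes on which $f$ is constant.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $s(f)$ | largest number of sensitive groups at one input |
| $bs(f)$ | largest number of disjoint sensitive blocks at one input |
| $C(f)$ | size of the smallest certificate at the worst input |
| $DT(f)$ | least depth of a decision tree for $f$ that reads one winner per node |
| $w(f)$ | largest number of groups constrained by a maximal box |

The definitions give $s\le C\le DT$ and $C\le w$.

To form a *mixed difference of order $k$* of a function on a product set, choose $k$ coordinates and two values for each, fix the other coordinates, and take the alternating sum of the $2^k$ function values. A function on $\{0,1\}^k$ has multilinear degree at most $d$ exactly when all its mixed differences of order $d+1$ vanish.

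We use the following published results.

- **Fact A** [10]. Every $G:\{0,1\}^k\to\{0,1\}$ has $\deg(G)\le s(G)^2$.
- **Fact B** [15, 17]. Every such $G$ has $bs(G)\le\deg(G)^2$.
- **Fact C** [2]. There is a sequence of Boolean functions with $s\to\infty$ and $C\ge s^{3-o(1)}$.
- **Fact D** [12]. Take a finite family of nonempty subsets of $\mathbb R$, each a union of at most $d$ closed intervals. If no $\nu+1$ of them are pairwise disjoint, then some set of at most $(d^2-d+1)\nu$ points meets them all.

## 4 Randomness Alignment

To prove a lower bound, we need a definition that covers every use of the template.

**Definition 2 (Alignment).** An *alignment* from $q$ to $q'$ is a one-to-one Borel map $\phi$, defined almost everywhere on $\mathbb R^n$, that preserves volume and satisfies $M(q',\phi(H))=M(q,H)$. Its cost is
$$\sup_H\ \frac\epsilon2\,\|\phi(H)-H\|_1 .$$
We write $\mathrm{align}(M)$ for the infimum of all $c$ such that every adjacent pair has an alignment of cost at most $c$.

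A change of variables shows that $\mathrm{priv}(M)\le\mathrm{align}(M)$.

The template [6, Lemma 1] asks for an acyclic local alignment for each output, with countably many distinct maps in total. Acyclic maps are triangular with unit diagonal, so they are one-to-one and preserve volume. Local alignments for different outputs have disjoint images. Piecing them together therefore gives an alignment in our sense, with the same bound on its cost.

An alignment for an algorithm that publishes additional information from the same noise is also an alignment for $M$. So Definition 2 covers proofs that analyze a more revealing algorithm and then post-process it. It does not cover reimplementing $M$ with different noise. Nor does it cover the full generality of [6, Section 10], where maps may distort volume and are charged by density ratios.

**Definition 3 (Swap sensitivity).** A *swap* exchanges two consecutive queries in a ranking. Let $t(h)$ be the largest number of disjoint swaps at one ranking such that each, applied alone, changes $h$.

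**Lemma 2.** Every comparison algorithm has $\mathrm{align}(M_h)\ge t(h)\,\epsilon$.

The proof is in Section 8.

**Example 1.** In Noisy Max, only the swap of the top two queries changes the output. So $t=1$, and the usual alignment of cost $\epsilon$ is optimal.

## 5 Aligning Composite Algorithms

Adaptive composition gives $\mathrm{priv}(M_f)\le DT(f)\epsilon$, since we only need to run the groups that a decision tree reads. In this section we replace $DT(f)$ by $s(f)$, and then compare the result with the true privacy cost.

### 5.1 The Optimal Alignment

Algorithm 1 moves the data from $q$ to $q'$ in many small steps, one group at a time, as in Lie–Trotter splitting. It protects the winner of a group only while that group is sensitive. Winners may change along the way, but the output does not.

> **Algorithm 1:** Alignment for a composite algorithm
>
> **input:** adjacent $q,q'$; noise $H$; number of rounds $N$
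>
> 1. Set $\Delta\gets q'-q$ and $z\gets q+H$.
> 2. In each of $N$ rounds, for $i=1,\dots,m$, let $x$ be the current winners of $z$ and take one step.
>    - *Free step*, if $i$ is not sensitive at $x$: add $\Delta_{i,a}/N$ to $z_{i,a}$ for every $a\in X_i$.
>    - *Locked step*, otherwise: add $\Delta_{i,a}/N$ to $z_{i,a}$ for every $a\ne x_i$. Then move $z_{i,x_i}$ so that its lead over the best other candidate is the same as before the step.
> 3. Return $\phi(H)=z-q'$.

**Local alignment.** The locked step is the alignment of [6] for Noisy Max with gap. We first check that the two kinds of step can be mixed.

**Lemma 3.** Algorithm 1 defines an alignment from $q$ to $q'$.

*Proof.* Group $i$ is sensitive exactly when $f$ is nonconstant as $x_i$ varies with the other winners fixed. So the type of a step on group $i$ depends only on the other groups, which that step does not move.

Fix the other groups. A free step is a translation. A locked step maps each region $\{x_i=a\}$ onto itself. On that region, use the losers' values and the winner's lead as coordinates. This change of variables preserves volume, and in the new coordinates the step is a translation.

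By Fubini's theorem, each step is a volume-preserving bijection outside a null set, and so is the composition of the $Nm$ steps. A locked step changes no winner, and a free step can only change a winner that does not affect $f$. Hence the output is preserved. ∎

**Alignment cost and privacy.** Only the locked steps alter the noise.

**Theorem 1.** Every composite algorithm has $\mathrm{align}(M_f)=s(f)\epsilon$. In particular, it satisfies $s(f)\epsilon$-differential privacy.

*Proof.* If every step were free, we would have $\phi(H)=H$. A locked step differs from a free step only in the winner's coordinate. It moves that coordinate by the change in the best loser's value, which is at most $1/N$ in absolute value. So each locked step adds at most $2/N$ to $\|\phi(H)-H\|_1$.

If a free step replaces winner $a$ by $b$, then $\Delta_{i,b}>\Delta_{i,a}$. Therefore at most $n$ changes of winner occur in total. A round with no change has at most $s(f)$ locked steps, and any other round has at most $m$. The cost is at most
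$$\frac\epsilon2\cdot\frac2N\,\big(Ns(f)+nm\big)=\Big(s(f)+\frac{nm}{N}\Big)\epsilon .$$
Letting $N\to\infty$ gives the upper bound.

For the lower bound, take $x$ with $s(f)$ sensitive groups. For each of them, choose a candidate $y_i$ whose substitution for $x_i$ changes $f$. Rank the queries group by group. Start group $i$ with $x_i$, followed by $y_i$ if $i$ is sensitive. This ranking has $s(f)$ disjoint swaps that each change the output, so Lemma 2 applies. ∎

By Fact C, there are functions for which this improves the composition bound from at least $s^{3-o(1)}\epsilon$ to $s\epsilon$. We do not claim that Algorithm 1 is acyclic, so the template itself may need more than $s(f)\epsilon$.

### 5.2 Comparison with the True Privacy Cost

**Theorem 2.** Suppose that every group has the two candidates $0$ and $1$.

1. If $f:\{0,1\}^m\to\{0,1\}$ is monotone, then $\mathrm{priv}(M_f)=\mathrm{align}(M_f)$ and $w(f)=s(f)$.
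2. If $f$ is parity, then $\mathrm{priv}(M_f)\le\epsilon$ and $\mathrm{align}(M_f)=m\epsilon$.

*Proof.* Part 1 is proved in Appendix A.1. For part 2, parity has $s(f)=m$, so only the privacy bound remains.

Fix adjacent $q,q'$. For $\tau\in[0,1]$, let $p_i(\tau)$ be the probability that $x_i=1$ on input $q+\tau(q'-q)$. The guarantee for Noisy Max scales with the sensitivity of the queries, so $\ln p_i$ and $\ln(1-p_i)$ are $\epsilon$-Lipschitz in $\tau$. Thus $b_i=1-2p_i$ satisfies $|b_i'|\le\epsilon(1-|b_i|)$ almost everywhere.

The two outputs have probabilities $(1\pm b)/2$, where $b=\prod_ib_i$. We have
$$|b'|\le\epsilon\sum_i(1-|b_i|)\prod_{j\ne i}|b_j|\le\epsilon\,(1-|b|).$$
For the last inequality, consider independent trials with success probabilities $|b_i|$. The sum is the probability that exactly one fails, and $1-|b|$ is the probability that at least one fails. It follows that $\ln(1+b)$ and $\ln(1-b)$ are $\epsilon$-Lipschitz. ∎

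Here $n=2m$, so the Laplace mechanism publishes all of $z$ at cost $m\epsilon$. For parity, no alignment improves on this trivial bound.

## 6 The Price of Gap Information

Let $\gamma_i(z)$ be the lead of the winner of group $i$ over its runner-up. The direct analogue for the whole algorithm is the *margin*
$$\mu(z)=\min_{y:\,f(y)\ne f(x)}\ \max_i\ (z_{i,x_i}-z_{i,y_i}).$$
This is twice the $L_\infty$ distance from $z$ to the set of vectors with a different output. It is at least $\min_i\gamma_i(z)$. An algorithm designer might settle for a smaller number that is cheaper to publish, so we allow anything between the two.

**Definition 4 (Gap).** A *gap* for $f$ is a measurable, possibly randomized, function $g$ with
$$\min_i\gamma_i(z)\le g(z)\le\mu(z).$$
The algorithm $M_{f,g}$ publishes $f(x)$ and $g(z)$.

For Noisy Max itself, the two bounds coincide and the only gap is that of [6].

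### 6.1 The Cheapest Gap

**Theorem 3.** Every gap $g$ has $\mathrm{priv}(M_{f,g})\ge C(f)\epsilon$. Some gap $g$ has
$$\mathrm{priv}(M_{f,g})\le DT(f)\epsilon\le s(f)^6\epsilon .$$

*Proof.* For the upper bound, follow an optimal decision tree and run Noisy Max with gap on each group that it reads. Let $g$ be the smallest of those gaps. Any $y$ with a different output differs from $x$ in a group that was read, so $g\le\mu$. Adaptive composition gives cost $DT(f)\epsilon$. Appendix A.2 shows that $DT(f)\le s(f)^6$.

For the lower bound, we describe a construction that will be used twice. Given a box $B$, call the candidates in $B_i$ *favored*. Let $q(u)$ give the value $u$ to favored candidates and $-u$ to the others. Set
$$q=q((m+1)\theta),\qquad q'=q(m\theta),\qquad \Gamma=2(m+1)\theta .$$
Call a group *quiet* if its noise has $L_1$ norm less than $2\theta$. Two properties follow.

- **(P1)** With probability $2^{-n}$, the noise is positive on all favored candidates and negative on the others. On input $q$, the winners then lie in $B$ and every unfavored candidate trails by at least $\Gamma$.
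- **(P2)** On input $q'$, suppose that $\|H\|_1<2\theta r$ with $r\le m$. Then the winners lie in $B$, and fewer than $r$ groups are not quiet. Every favored candidate, and every candidate in a quiet group, trails by less than $\Gamma$.

Now let $B=\{x\}$, where the smallest certificate at $x$ has size $r=C(f)$. Let $E=\{g\ge\Gamma\}$. Under (P1), every $\gamma_i$ is at least $\Gamma$, so $E$ occurs.

Under (P2), the groups that are not quiet are too few to be a certificate. So some $y$ with $f(y)\ne f(x)$ differs from $x$ only in quiet groups, and $g\le\mu<\Gamma$. Lemma 1 finishes the proof. ∎

**Example 2.** Let $f$ be Rubinstein's function [16] on a $k\times k$ array of bits, with $k$ even. It equals 1 if some row has ones in positions $2j-1$ and $2j$, for some $j$, and zeros elsewhere.

At a 1-input, all sensitive bits lie in one row. At a 0-input, each row has at most one sensitive bit, because the accepted rows are at distance 4 from each other. So $s(f)\le k$. The zero array has $k^2/2$ disjoint sensitive blocks, so $C(f)\ge k^2/2$. The output therefore costs at most $k\epsilon$, while the output with any gap costs at least $k^2\epsilon/2$.

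Theorems 1 and 3, with Fact C, give the general picture.

**Corollary 1.** If a composite algorithm has $\mathrm{align}(M_f)=c\epsilon$, then it can publish some gap at total cost at most $c^6\epsilon$. There are composite algorithms with $c\to\infty$ for which every gap costs at least $c^{3-o(1)}\epsilon$.

The use of Huang's theorem cannot be avoided. Any polynomial bound in Corollary 1 gives $bs(f)\le C(f)\le\mathrm{poly}(s(f))$, which is the sensitivity conjecture. Also, $\mathrm{align}$ cannot be replaced by $\mathrm{priv}$, since parity costs at most $\epsilon$ and has $C(f)=m$.

### 6.2 The Exact Margin

**Theorem 4.** Every composite algorithm satisfies
$$w(f)\,\epsilon\le\mathrm{priv}(M_{f,\mu})\le\big(w(f)+2s(f)\big)\epsilon\le3w(f)\,\epsilon .$$

*Proof.* The upper bound is proved in Appendix A.3. For the lower bound, use the construction above with a maximal box $B$ that constrains $r=w(f)$ groups. Let $E=\{\mu\ge\Gamma\}$.

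Under (P1), every $y$ with a different output contains an unfavored candidate, so $E$ occurs.

Under (P2), some constrained group $i$ is quiet. Since $B$ is maximal, there is a $y$ with a different output that has $y_j\in B_j$ for all $j\ne i$. Every candidate in $y$ trails by less than $\Gamma$, so $\mu<\Gamma$. Apply Lemma 1. ∎

**Example 3 (Select, then test).** Group 0 has candidates $1,\dots,k$, and groups $1,\dots,k$ have candidates $0$ and $1$. Let $f(x)=x_{x_0}$, so that Noisy Max chooses a test and the result of that test is published. Here $DT(f)=2$, so the output and a suitable gap together cost at most $2\epsilon$. However, the box in which all $k$ tests equal 1 is maximal. Publishing the margin costs at least $k\epsilon$.

For monotone Boolean $f$, on the other hand, Theorems 2 and 4 show that the margin multiplies the true privacy cost by at most 3.

## 7 General Comparison Algorithms

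Noisy Top-K and Sparse Vector reuse a noisy value in many comparisons, and do not split into independent groups. Their discrete outputs are nevertheless determined by comparing a few values with all the others: the $k$ winners in one case, and the noisy threshold in the other. We show that a cheap alignment forces this structure.

**Definition 5 (Pivots).** A set $P$ of queries is a *pivot set* for $h$ at $\pi$ if $h(\sigma)=h(\pi)$ for every ranking $\sigma$ that agrees with $\pi$ on all comparisons involving a member of $P$.

**Theorem 5.** If a comparison algorithm has $\mathrm{align}(M_h)\le c\epsilon$, then every ranking has a pivot set of size at most $c^6$. No exponent below 3 is possible.

*Proof.* Let $t=t(h)$, so that $t\le c$ by Lemma 2. If $t=0$, then $h$ is constant, so assume $t\ge1$. Relabel the queries so that $\pi=(1,\dots,n)$. Call $\sigma$ *bad* if $h(\sigma)\ne h(\pi)$.

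Cut $\sigma$ after position $r$ whenever its first $r$ entries form the set $\{1,\dots,r\}$. The pieces of length at least 2 are its *segments*, and their union is its *support*. A query lies outside the support exactly when it takes part in no inversion. We therefore need a small set that meets the support of every bad ranking.

*Step 1: few segments.* Call a bad ranking *minimal* if no swap that removes an inversion leaves it bad. Removing inversions cannot enlarge the support, so it suffices to meet the supports of minimal bad rankings. Each segment of such a ranking contains a consecutive inverted pair, and swapping that pair changes $h$. These swaps are disjoint, so there are at most $t$ segments.

*Step 2: few disjoint supports.* Suppose that $\nu$ bad rankings have pairwise disjoint supports. Let $I_1,\dots,I_k$ be all their segments, each with its rearrangement. For $y\in\{0,1\}^k$, rearrange those $I_j$ in $\pi$ that have $y_j=1$, and let $G(y)$ indicate whether the result is bad. Then $bs(G)\ge\nu$.

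Write the rearrangement of $I_j$ as a sequence of $\ell_j$ swaps inside $I_j$. Performing an initial part of each sequence extends $G$ to the grid $\prod_j\{0,\dots,\ell_j\}$, with the original function on the corners.

On a unit cube of this grid, the $k$ directions are disjoint swaps. So the extension has sensitivity at most $t$ there, and degree at most $t^2$ by Fact A. Hence all its mixed differences of order $t^2+1$ with unit steps vanish. Every mixed difference of $G$ of that order is a telescoping sum of these. Thus $\deg(G)\le t^2$, and $\nu\le t^4$ by Fact B.

*Step 3: piercing.* View each segment as a closed real interval with integer endpoints. By Steps 1 and 2 and Fact D, at most $(t^2-t+1)t^4\le t^6$ points meet the supports of all minimal bad rankings. Rounding these points down gives a pivot set.

For the last claim, take $M_f$ with $f$ from Fact C, so that $c=s(f)$. Choose $x$ whose smallest certificate has size $C(f)$, and rank the queries group by group with winners $x$. The groups that meet a pivot set must form a certificate at $x$. So at least $c^{3-o(1)}$ pivots are needed. ∎

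The converse fails. Sparse Vector without a cutoff has a single pivot, but its privacy cost grows without bound with the number of queries [13].

## 8 Lower Bounds for Randomness Alignment and Proof of Lemma 2

The idea is that two simultaneous swaps may restore the output, but very little volume lies close to both of their boundaries. An alignment must therefore keep almost all the volume on the original side of every swap.

*Proof.* Let $t=t(h)\ge1$. Take a ranking $\pi$ and disjoint pairs $(a_j,b_j)$, for $j=1,\dots,t$, where $a_j$ is directly above $b_j$ and swapping any one pair changes $h$. Let $\Delta$ equal $-1$ on each $a_j$, $+1$ on each $b_j$, and $0$ elsewhere.

Suppose that an alignment $\phi$ from $q=0$ to $q'=\Delta$ has cost less than $t\epsilon$. The map $T(z)=\Delta+\phi(z)$ acts on noisy answers. It preserves volume and the output, and for some $L<2t$,
$$\|T(z)-z-\Delta\|_1\le L .$$
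Put $d_j(z)=z_{a_j}-z_{b_j}$. Since the pairs are disjoint,
$$\sum_jd_j(T(z))\le\sum_jd_j(z)-2t+L,\qquad \|T(z)-z\|_\infty\le1+L. \tag{1}$$

Choose $\delta>0$ so small that $\beta=2t-L-\delta(1+L)$ is positive. For $R>0$, define
$$K_R=\Big\{y\in\mathbb R^n:\ d_j(y)>0\text{ for all }j,\quad \sum_jd_j(y)+\delta\|y\|_\infty<R\Big\}.$$
This set is nonempty, open and bounded, and $K_R=RK_1$. Its volume is $\kappa R^n$ for some $0<\kappa<\infty$.

For a given $R>\beta$, choose a vector $v$ that ties each $a_j$ with $b_j$ and otherwise orders the queries strictly as $\pi$ does. Make its distinct values more than $2(R/\delta+1+L)$ apart. Every $z\in v+K_R$ then has ranking $\pi$.

For such a $z$, write $T(z)=v+y'$. By (1), $\|y'\|_\infty<R/\delta+1+L$. So the ranking of $T(z)$ is $\pi$ with some of the $t$ pairs swapped. The output is unchanged, so the number of swapped pairs is not one. There are two cases.

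- If no pair is swapped, then (1) gives $y'\in K_{R-\beta}$.
- If pairs $j\ne l$ are both swapped, then $d_j(y')$ and $d_l(y')$ lie in $[-2-L,0]$. The set of all such $y'$ has volume at most $\binom t2(2+L)^2(2R/\delta+2+2L)^{n-2}$.

Since $T$ preserves volume,
$$\kappa R^n\le\kappa(R-\beta)^n+O(R^{n-2}),$$
with constants that do not depend on $R$ or $v$. But $\kappa R^n-\kappa(R-\beta)^n$ grows like $\kappa n\beta R^{n-1}$. This is a contradiction for large $R$. ∎

## 9 Conclusions and Future Work

For functions of independent Laplace Noisy Max runs, the best volume-preserving alignment is determined by sensitivity and can be far from the true privacy cost. A cheap alignment guarantees a gap at polynomial cost, but not a free one. The best exponents in Corollary 1 and Theorem 5 lie between 3 and 6, and we have not determined them. Other open problems are to characterize the true privacy cost of $M_f$, and to decide whether acyclic alignments alone can reach $s(f)\epsilon$.

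## References

1. A. Albarghouthi, J. Hsu. Synthesizing coupling proofs of differential privacy. POPL, 2018.
2. K. Balodis, S. Ben-David, M. Göös, S. Jain, R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. FOCS, 2021.
3. G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS, 2016.
4. D. Benson, B. Komarath, N. Mande, S. S. Nalli, J. Sarma, K. Sreenivasaiah. Sensitivity and query complexity under uncertainty. MFCS, 2025.
5. N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, M. Vinyals. Complexity measures on the symmetric group and beyond. ITCS, 2021.
6. Z. Ding, Y. Wang, Y. Xiao, G. Wang, D. Zhang, D. Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592, 2020.
7. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
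8. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9, 2014.
9. P. Hatami, R. Kulkarni, D. Pankratov. Variations on the sensitivity conjecture. Theory of Computing Graduate Surveys 4, 2011.
10. H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. Ann. Math. 190, 2019.
11. S. Jiang, Q. Zhang, G. Joshi. Optimized tradeoffs for private prediction with majority ensembling. TMLR, 2024.
12. T. Kaiser. Transversals of $d$-intervals. Discrete Comput. Geom. 18, 1997.
13. M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB 10, 2017.
14. G. Midrijanis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.
15. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 1994.
16. D. Rubinstein. Sensitivity vs. block sensitivity of Boolean functions. Combinatorica 15, 1995.
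17. A. Tal. Properties and applications of Boolean function composition. ITCS, 2013.
18. K. Tong et al. Avoiding floating-point side channels in the report noisy max with gap mechanism. J. Privacy and Confidentiality 15(3), 2025.
19. Y. Wang, Z. Ding, D. Kifer, D. Zhang. CheckDP: An automated and integrated approach for proving differential privacy or finding precise counterexamples. CCS, 2020.
20. Y. Wang, Z. Ding, G. Wang, D. Kifer, D. Zhang. Proving differential privacy with shadow execution. PLDI, 2019.
21. D. Zhang, D. Kifer. LightDP: Towards automating differential privacy proofs. POPL, 2017.

## A Proofs

### A.1 Proof of Theorem 2, Part 1

Take a maximal box that constrains a set $S$ of $w(f)$ groups. By symmetry, assume that $f=1$ on it. Monotonicity and maximality imply that the box fixes the bits in $S$ to 1. They also imply that every $i\in S$ is sensitive at the indicator vector $\mathbf 1_S$. Hence $w(f)\le s(f)$, and the two are equal.

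Let $q$ tie the two candidates in each group of $S$, and give candidate 0 a lead of $2\theta m$ in every other group. Let $q'$ be the same, except that candidate 0 leads by $2\theta$ in the groups of $S$. We can arrange that $\|q-q'\|_\infty=\theta$.

On $q$, the output is 1 with probability at least $2^{-|S|}$. On $q'$, output 1 requires candidate 1 to win in some group outside $S$ or in every group of $S$. Either event implies $\|H\|_1\ge2\theta|S|$. Lemma 1 gives $\mathrm{priv}(M_f)\ge s(f)\epsilon$, which matches Theorem 1. ∎

### A.2 Proof that $DT(f)\le s(f)^6$

We adapt the argument of Midrijanis [14] to arbitrary alphabets and outputs. Write $s=s(f)$, and represent the outputs of $f$ by distinct standard basis vectors.

Restrict each coordinate to at most two values and take the indicator of one output. The result is a Boolean function with sensitivity at most $s$. By Fact A, every nonzero mixed difference of $f$ therefore has order at most $s^2$. Disjoint sensitive blocks at an input are all witnessed in one such restriction, so $bs(f)\le s^4$ by Facts A and B.

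The decision tree repeats the following round while $f$, restricted to the winners read so far, is nonconstant. It chooses a nonzero mixed difference of this restriction with the largest order, and reads its set $S$ of at most $s^2$ coordinates.

Since the order is largest, the difference does not depend on the other unread coordinates. In particular, it is nonzero when they are set as in the actual input $x$. So $S$ is a sensitive block at $x$. The sets from different rounds are disjoint, so there are at most $s^4$ rounds. ∎

### A.3 Proof of the Upper Bound in Theorem 4

We use a form of the Margulis–Russo formula.

**Lemma 4.** For $j=1,\dots,m$, let $p_j^\tau$ be nonnegative weights on a finite set $Y_j$ that are Lipschitz in $\tau\in[0,1]$. Let $E\subseteq\prod_jY_j$. For $y\in E$, let $E_j(y)$ be the set of values that can replace $y_j$ without leaving $E$. Suppose that, almost everywhere,
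$$\Big|\frac{d}{d\tau}p_j^\tau(E_j(y))\Big|\le c_j(y)\,p_j^\tau(E_j(y)),$$
where $c_j(y)$ does not depend on $y_j$, and $\sum_jc_j(y)\le c$ for all $y\in E$. Then $F(\tau)=\sum_{y\in E}\prod_jp_j^\tau(y_j)$ satisfies $F(1)\le e^cF(0)$.

*Proof.* Apply the product rule, and group the terms for coordinate $j$ by the values of the other coordinates. This gives
$$|F'(\tau)|\le\sum_j\sum_{y\in E}c_j(y)\prod_lp_l^\tau(y_l)\le cF(\tau).$$
Integrate over $\tau$. ∎

We now bound the cost of a more revealing algorithm. It publishes the output $\omega$, the margin, and the triple $(i,a,b)$ for which $a=x_i$ and $\mu=z_{i,a}-z_{i,b}$. This triple is almost surely unique. Fix $\omega,i,a,b$ and a value $\gamma>0$ of the margin. Let the input be $q+\tau(q'-q)$, for adjacent $q,q'$.

**The density.** Let $A_j$ be the set of candidates in group $j$ that trail by less than $\gamma$, including the winner. Let $A=\prod_jA_j$, and let $A^b$ be the same box with $A_i$ replaced by $\{b\}$. Suppose that $a$ wins group $i$ and $b$ trails by exactly $\gamma$. Outside a null set, the output is $\omega$ and the margin is $\gamma$ exactly when
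$$f\equiv\omega\text{ on }A\qquad\text{and}\qquad f\not\equiv\omega\text{ on }A^b. \tag{2}$$

The output density is therefore $F(\tau)$ from Lemma 4, where $E$ is the set of tuples $(A_1,\dots,A_m)$ that satisfy (2). For $j\ne i$, $p_j^\tau$ is the distribution of $A_j$. For group $i$, $p_i^\tau(A_i)$ is the density of $z_{i,a}-z_{i,b}$ at $\gamma$, jointly with $a$ winning and with that value of $A_i$. These weights are Lipschitz in $\tau$, because the logarithm of the Laplace density is Lipschitz.

**The cost of one group.** Fix a tuple in $E$ and a group $j$. Let $U_j$ be the set of candidates $u$ such that $f\equiv\omega$ on $A$ after $A_j$ is replaced by $\{u\}$. For $j\ne i$, define $V_j$ in the same way from $A^b$.

For $j\ne i$, the section $E_j$ is the event that $A_j\subseteq U_j$ and $A_j\not\subseteq V_j$. Split it according to the winner $u$ and the best candidate $v$ outside $V_j$. Each piece is preserved if $z_{j,u}$ and $z_{j,v}$ both rise by $\rho\ge0$ while every other entry moves by at most $\rho$.

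When $\tau$ changes by $\pm\rho$, we achieve this by translating the noise of $u$ and $v$ by at most $2\rho$ each. Each translation changes the density by a factor of at most $e^{\epsilon\rho}$. If $V_j=\emptyset$, then $u=v$ and one translation suffices. If also $U_j=X_j$, the section has probability 1. So we may take
$$c_j=\epsilon\cdot\mathbf 1[U_j\ne X_j]+2\epsilon\cdot\mathbf 1[V_j\ne\emptyset].$$

For group $i$, the section is the event $A_i\subseteq U_i$. Raising $z_{i,a}$ and $z_{i,b}$ together preserves their difference, and the same argument gives $c_i=2\epsilon$.

**The total cost.** Extend $A$ to a maximal box. That box constrains every $j$ with $U_j\ne X_j$, so there are at most $w(f)$ such groups.

Next, choose $y\in A^b$ with $f(y)\ne\omega$. Replacing $y_i$ by a member of $A_i$ changes the output to $\omega$. So does replacing $y_j$ by a member of $V_j$. Thus group $i$ and all groups with $V_j\ne\emptyset$ are sensitive at $y$, and together they number at most $s(f)$.

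Hence $\sum_jc_j\le(w(f)+2s(f))\epsilon$. Lemma 4 bounds the ratio of the output densities on $q'$ and $q$, and discarding $(i,a,b)$ is post-processing. ∎
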